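# HOW LONG CAN A SELF-CONFIRMING MODEL SURVIVE?

Claude

*Autonomous unpublished manuscript*

## Validation, the Lucas Critique, and Optimal Policy

ABSTRACT. A policymaker estimates a model, acts on it, and discards it when it fails a specification test. This paper determines how long a model lasts under the best test, and which model prevails. The economy and the model are smooth Markov kernels, policy depends smoothly on identified coefficients, and self-confirming equilibria are nondegenerate. Under least squares learning, the smallest attainable probability of surviving $n$ periods is $n^{-\rho+o(1)}$, with $\rho=\frac12\operatorname{tr}(J\Sigma)$. Here $J$ measures the model's error about the marginal effect of policy, and $\Sigma$ is the sampling variance of policy. In a finite class, the models with the smallest $\rho$ dominate, provided this value is below one. There is a counterpart for small constant gains.

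The same method applies to Gaussian autoregressive economies with a continuum of randomly calibrated models. Suppose that the models are stable, that their policies respond to the data, and that one of them is tangent to the truth at the policy it recommends. Then, almost surely, validation keeps policy near the critical points of true welfare for a fraction of time tending to one. No model needs to be correct.

JEL Classification Numbers: C12, D83, E52

## 1. INTRODUCTION

A model can describe current policy perfectly and still be wrong about every other policy. This is the Lucas (1976) critique. A self-confirming equilibrium (SCE) seems to place such errors beyond the reach of evidence, because the policies that would expose them are never chosen. Sims (1982) was more hopeful. He argued that an adaptive policymaker can arrive at good policy without knowing the right model.

Cho and Kasa (2015) made this disagreement a precise question. Their policymaker updates a model, tests it, and draws another at random after a rejection. With a constant gain $\eta$ and a recursive Lagrange multiplier test, each SCE lasts for a time exponential in $1/\eta$, and the model with the largest large deviations rate function dominates. They leave open what other tests would select, and how the dominant model is related to the truth. Nothing in their criterion ensures that its policy is good.

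This paper answers these questions for tests that use the data efficiently. A policymaker who learns is never exactly at an SCE. After $n$ observations, sampling error moves her policy by about $n^{-1/2}$. The squares of these movements sum to a multiple of $\log n$, so she slowly accumulates evidence about the effect of changing policy. I compute exactly what this evidence is worth, and trace its consequences for model selection.

The first three results assume smooth densities, estimates that behave in the usual way when the model is true, and nondegenerate equilibria.

1. **Survival.** Under least squares learning, no valid test reduces the probability of surviving $n$ periods below $n^{-\rho+o(1)}$, and a test built from the model alone attains this rate (Theorem 4.4). The index $\rho$ is a relative entropy with a closed form.
2. **Dominance.** In a finite class, the models with the smallest index are used almost always, if that index is below one (Theorem 4.6). The index bounds the gradient of true welfare in the directions in which estimates move policy (Proposition 4.8).
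3. **Constant gain.** A model with $\rho>0$ can be rejected in mean time $O(\eta^{-1-\epsilon})$ for any $\epsilon>0$, while a true model lasts longer than any power of $1/\eta$. Models with $\rho=0$, if there are any, dominate as $\eta\to0$ (Theorem 4.7).
4. **Optimal policy.** Suppose the economy is a Gaussian autoregression whose coefficients are an unknown smooth function of policy. The policymaker guesses the slope of this function at random, estimates its level, and guesses again after each rejection. Under stability, responsiveness and richness conditions on her models, policy concentrates on the critical points of true welfare (Theorem 5.2). Equilibria need not be unique, nondegenerate or stable under learning. When the Ramsey policy is the only critical point, this proves a version of Sims's claim.

Several ingredients have a history. Bray and Savin (1986) asked whether learners could detect their own misspecification with standard diagnostics. That estimation noise identifies a slope at a logarithmic rate goes back to Lai and Robbins (1981). Christopeit and Massmann (2018) study the phenomenon in a linear model with forecast feedback, and Liu (2026) in the self-tuning regulator. These three papers concern estimation, and do not derive survival laws or selection among misspecified models. Checking whether residuals move with policy is the idea of superexogeneity tests (Engle and Hendry (1993)). My lower bound uses the change of measure behind Stein's lemma. My test follows Hoeffding (1965) in accepting only data typical of the null.

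With finitely many actions, Ba (2021) shows that absorbing SCE persist against every competing model, and Jin (2026) selects among equally well fitting explanations by their complexity. The mechanism here is absent in that setting, since policy can stop moving. Kaji, Kandori and Yamamoto (2026) show that a Bayesian who estimates both the level and the slope of a policy effect generically ends with the wrong slope. Theorem 5.2 shows that fixing the slope and testing it can succeed in problems of this kind.

Section 2 gives an example. Section 3 sets out the framework, and Section 4 proves the survival and dominance theorems. Section 5 treats Sargent's Phillips curve and optimal policy. Section 6 concludes. An appendix contains two technical proofs.

## 2. AN EXAMPLE

Consider a cobweb market with price
$$x_n=\mu+\omega a_n+\varepsilon_n,\qquad \varepsilon_n\sim N(0,1),$$
where $a_n$ is the forecast. The forecaster believes that prices are i.i.d. $N(\beta,1)$, and uses $a_n=n^{-1}\sum_{j<n}x_j$. If $\omega\neq1$, the SCE is $\beta^*=\mu/(1-\omega)$, and
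$$x_n=\beta^*+\omega(a_n-\beta^*)+\varepsilon_n .$$

If the forecast were frozen at $\beta^*$, the model would be exactly right. But the model itself implies that $\mathsf E(a_n-\beta^*)^2\approx1/n$. The relative entropy of the perceived law of the first $n$ prices with respect to their true law is therefore $\frac12\omega^2\log n+O(1)$. Theorem 4.4 shows that the model survives the best test with probability
$$n^{-\omega^2/2+o(1)} .$$
Every model with $\omega\neq0,1$ is eventually rejected, but the expected wait is infinite when $\omega^2<2$. Such heavy tails are what allow one model to dominate.

The entropy calculation alone does not prove this. The forecaster must reject every value of $\beta$, and the freedom to choose $\beta$ is also worth a multiple of $\log n$. To see that this matters, take $\omega=1$ and $\mu=0$. Mixing the model over a $N(0,1)$ prior gives the predictive law $N(a_n,1+1/n)$, while the truth is $N(a_n,1)$. The total relative entropy is finite, so the mixture is absolutely continuous with respect to the truth. Every valid test then accepts forever with positive probability. The nondegeneracy condition below excludes this case.

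## 3. A GENERAL FRAMEWORK

**3.1. The Economy and the Model.** The state $x_n$ lies in a closed subset $X$ of a Euclidean space, which is the support of a $\sigma$-finite measure $\nu$. In period $n$ the policymaker chooses $a_n\in A$ as a function of $x_0,\dots,x_{n-1}$. In a dynamic problem, $a_n$ lists the coefficients of a feedback rule. The economy then draws $x_n$ from a $\nu$-density $p(\cdot\mid x_{n-1},a_n)$, which includes any response of the private sector.

A model is a family of densities $q(y\mid x,a,\beta)$, $\beta\in B$, together with a measurable policy function $g:\mathbb R^d\to A$. The sets $A\subset\mathbb R^m$ and $B\subset\mathbb R^d$ are compact and convex.

**Assumption 3.1.** *The function $g$ is $C^2$ near $B$. For $(a,\beta)$ near $A\times B$, the densities are positive, and $\log p$ and $\log q$ have three derivatives in $(a,\beta)$. The densities and these derivatives are continuous in all arguments. Uniformly in $(a,\beta)$, the derivatives grow at most polynomially in $(x,y)$, and each moment of $p$ and $q$ grows at most polynomially in $x$.*

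By Scheffé's lemma and uniform integrability, conditional expectations of continuous functions of polynomial growth are continuous. Fubini's theorem then justifies differentiation under the integral sign. Write $P_a\psi(x)=\int\psi(x,y)p(y\mid x,a)\,\nu(dy)$, and define $Q_{a,\beta}\psi$ likewise.

**3.2. Model Updating.** Old data are discounted by $\lambda=1-\eta$, where $\eta\in[0,\frac12]$. Ordinary least squares is the case $\eta=0$. Define
$$\eta_n=\Big(\sum_{i=0}^{n-1}\lambda^i\Big)^{-1},\qquad \Gamma_N=\sum_{n=1}^N\eta_n^2\sum_{i=0}^{n-1}\lambda^{2i}=\sum_{n=1}^N\eta_n\frac{1+\lambda^n}{1+\lambda}.$$
Then
$$\max(\eta,1/n)\le\eta_n\le\eta+1/n,\qquad \tfrac12\sum_{n\le N}\eta_n\le\Gamma_N\le\sum_{n\le N}\eta_n. \tag{3.1}$$
If $\eta=0$, then $\log N\le\Gamma_N\le1+\log N$.

Fix the learning rule. Let $\mathsf P$ be the law of the data when they come from $p$, and $\mathsf Q_\beta$ their law when they come from the model at $\beta$. The initial state lies in a compact set $X_0$. Put
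$$\delta_n=\delta_n(\beta)=a_n-g(\beta).$$
Write $Y=O_*(b)$ if, for every finite $s$, the $L^s(\mathsf Q_\beta)$ norm of $Y$ is at most $C_sb$, with $C_s$ independent of $\beta$, $x_0$, $\eta$ and the dates involved.

**Assumption 3.2.** *There are covariance matrices $\Sigma_\beta$, continuous in $\beta$, and probability measures $\pi_\beta$ with support $X$, weakly continuous in $\beta$, with the following property. Under $\mathsf Q_\beta$ there are martingale differences $\xi_n=O_*(1)$, with values in the range of $\Sigma_\beta$, such that:*

*(a) $x_n=O_*(1)$ and $\delta_n=z_n+O_*(\eta_n)$, where $z_n=\eta_n\sum_{i\le n}\lambda^{n-i}\xi_i$.*

*(b) Let $Y_j$ be $\xi_j\xi_j'-\Sigma_\beta$, or $\chi(x_{j-1})-\pi_\beta(\chi)$ for a 1-Lipschitz $\chi$ with $|\chi|\le1$. Uniformly in $\chi$ and in nonrandom weights $b_j$,*
$$\sum_jb_jY_j=O_*\Big(\big(\textstyle\sum_jb_j^2\big)^{1/2}+\sum_j|b_j|\eta_j^{1/2}\Big).$$

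This is the usual linear expansion of an estimator, with the usual ergodic averages. It concerns only what happens if the model is true. No convergence or stability is assumed under $\mathsf P$. Results about $\eta=0$ need the assumption only for $\eta=0$.

The leading case is the linear Gaussian model
$$x_n=c(x_{n-1},a_n)+\Phi(x_{n-1},a_n)\beta+\varepsilon_n,\qquad\varepsilon_n\sim N(0,\Omega). \tag{3.2}$$
Here $\Omega$ is known and positive definite, and $c$ and $\Phi$ are affine in $x$ with coefficients that are $C^3$ in $a$. Write $c_j,\Phi_j$ for their values in period $j$. Let policy be $a_n=g(\hat\beta_{n-2})$, where $\hat\beta_{-1}=\hat\beta_0=0$ and
$$\hat\beta_n=\Big(I+\sum_{j\le n}\lambda^{n-j}\Phi_j'\Omega^{-1}\Phi_j\Big)^{-1}\sum_{j\le n}\lambda^{n-j}\Phi_j'\Omega^{-1}(x_j-c_j). \tag{3.3}$$

**Proposition 3.3.** *Let $g$ be as in Assumption 3.1. Suppose the maps $x\mapsto c(x,a)+\Phi(x,a)\beta$, for $(a,\beta)\in A\times B$, are contractions in a common norm. Suppose also that $\Phi(\cdot,a)v\not\equiv0$ for all $a\in A$ and $v\neq0$. Then Assumption 3.2 holds. The measure $\pi_\beta$ is the stationary law under the fixed policy $g(\beta)$, and*
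$$\Sigma_\beta=Dg(\beta)\,\mathcal I^{-1}Dg(\beta)',\qquad \mathcal I=\int\Phi(x,g(\beta))'\Omega^{-1}\Phi(x,g(\beta))\,\pi_\beta(dx).$$

The proof is in the appendix.

**3.3. Self-Confirming Equilibria.**

**Definition 3.4.** *A vector $\beta^*\in B$, with policy $a^*=g(\beta^*)$, is an SCE if $p(y\mid x,a^*)=q(y\mid x,a^*,\beta^*)$ for all $x,y$. It is nondegenerate if $v'\zeta\not\equiv0$ for every $v\neq0$, where*
$$\zeta(x,y)=\nabla_\beta\log\frac{p(y\mid x,g(\beta))}{q(y\mid x,g(\beta),\beta)}\Big|_{\beta=\beta^*}.$$

An SCE must match the whole conditional law, and not only the moments used in estimation. Nondegenerate SCE are isolated. The set of SCE is closed, so it is finite when all of them are nondegenerate.

At an SCE, let $\mathsf E_*$ denote expectation under $\pi_{\beta^*}(dx)\,p(y\mid x,a^*)\,\nu(dy)$. Define
$$\ell(x,y)=\nabla_a\log\frac{p(y\mid x,a)}{q(y\mid x,a,\beta^*)}\Big|_{a=a^*},\qquad J=\mathsf E_*[\ell\ell'],\qquad\rho(\beta^*)=\tfrac12\operatorname{tr}(J\Sigma_{\beta^*}). \tag{3.4}$$
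Thus $J=0$ means that the model is immune to the Lucas critique to first order. The **index** $\rho$ of a model is the smallest value of $\rho(\beta^*)$ over its SCE. It is $\infty$ if there are none.

**3.4. Model Validation.** A test is a stopping time $\tau$, the date of rejection. It has level $\alpha\in(0,1)$ if $\mathsf Q_\beta(\tau<\infty)\le\alpha$ for all $\beta\in B$ and $x_0\in X_0$.

To build an efficient test, choose compactly supported functions $\psi_i$ on $X\times X$ and $\chi_i$ on $X$, for $i\ge1$. Take them 1-Lipschitz and bounded by one, with linear spans dense in $C_0(X\times X)$ and $C_0(X)$. Set $\psi_0=0$ and $\chi_0=1$. Given $N$ observations, write $\Gamma=\Gamma_N$, and form the residuals and regressors
$$e_j^i=\psi_i(x_{j-1},x_j)-Q_{a_j,\beta}\psi_i(x_{j-1}),\qquad w_j=\begin{pmatrix}N^{-1/2}\\ \Gamma^{-1/2}\delta_j(\beta)\end{pmatrix}.$$
With sums over $j\le N$, the statistic is
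$$\theta_N(\beta)=\sum_{i\ge0}2^{-i}\Big\{\Gamma^{-1/2}\Big|\sum_jw_je_j^i\Big|+\Big|\sum_j\chi_i(x_{j-1})w_jw_j'-\pi_\beta(\chi_i)\operatorname{diag}(1,\Sigma_\beta)\Big|\Big\}+\Gamma^{-1}\sum_j|\delta_j|^3 .$$
The first term is the score in a regression of residuals on a constant and on policy. The others check that states and policy vary as the model says they should. The statistic is continuous in $\beta$ and uses no knowledge of $p$.

For $\eta=0$, review the model at the dates $N_k=\lceil e^{\sqrt k}\rceil$, $k\ge1$. Let $\tau^*$ be the first review date $N$ with
$$\min_{\beta\in B}\theta_N(\beta)>\bar\theta\,\Gamma_N^{-1/4}. \tag{3.5}$$

**3.5. Model Selection.** After a rejection, a model is drawn independently from a fixed distribution on the model class. In a finite class, every model has positive probability. Estimation and testing then start afresh. Call the time from adoption to rejection a *spell*.

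Each spell starts from a state in $X_0$. I assume that the state can be brought back to $X_0$ in finite time, and I do not count the periods this takes. No such interval is needed when the densities do not depend on the lagged state.

## 4. ANALYSIS

Assumptions 3.1 and 3.2 are in force throughout this section.

**4.1. False Rejections.** The following estimate is proved in the appendix.

**Lemma 4.1.** $\theta_N(\beta)=O_*(\Gamma_N^{-1/2}+\eta^{1/4})$.

For $\eta=0$, Markov's inequality with sixteenth moments gives
$$\mathsf Q_\beta(\tau^*<\infty)\le C\bar\theta^{-16}\sum_k\Gamma_{N_k}^{-4}\le C\bar\theta^{-16}\sum_kk^{-2}.$$
Fix $\bar\theta$ so large that $\tau^*$ has level $\alpha$.

**4.2. A Bound for Every Test.**

**Proposition 4.2.** *Let $\beta^*$ be any SCE. Let $E$ be an event determined by date $N$, with $\mathsf Q_{\beta^*}(E)\ge1-\alpha$. As $N\to\infty$ with $\eta=0$ or $\eta\to0$, uniformly in $E$ and $x_0$,*
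$$\mathsf P(E)\ge\exp\{-(\rho(\beta^*)+o(1))\Gamma_N\}.$$
*If $\rho(\beta^*)=0$, then $\mathsf P(E)\ge\exp\{-C(1+N\eta^{3/2})\}$ for all $N$ and $\eta$.*

*Proof.* Work under $\mathsf Q=\mathsf Q_{\beta^*}$, and write $\Sigma=\Sigma_{\beta^*}$. Let $Z(x,y,a)=\log q(y\mid x,a,\beta^*)-\log p(y\mid x,a)$. The log likelihood ratio of $\mathsf Q$ to $\mathsf P$ is $\Lambda=\sum_{j\le N}Z(x_{j-1},x_j,a_j)$.

Since $Z$ vanishes at $a^*$, it is bounded by $|a-a^*|$ times a polynomial in $|x|+|y|$. Burkholder's inequality gives $z_j=O_*(\eta_j^{1/2})$, so $\delta_j=O_*(\eta_j^{1/2})$. The martingale part of $\Lambda$ is therefore $O_*(\Gamma^{1/2})$.

The conditional mean $\int Zq\,d\nu$ and its gradient in $a$ vanish at $a^*$. Let $s_p,s_q$ be the scores of $p$ and $q$ in $a$. By the information identity, the Hessian at $a^*$ is the conditional mean of
$$s_ps_p'-s_qs_q'+(s_q-s_p)s_q'+s_q(s_q-s_p)'=\ell\ell' .$$
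Call it $J(x)$. Taylor's theorem gives
$$\Lambda=\tfrac12\sum_j\delta_j'J(x_{j-1})\delta_j+O_*\Big(\sum_j\eta_j^{3/2}\Big)+\text{martingale part}, \tag{4.1}$$
and $\sum_j\eta_j^{3/2}\le C(1+N\eta^{3/2})=o(\Gamma)$.

By Lemma 4.1 and uniform approximation, $\Gamma^{-1}\sum_j\delta_j'G(x_{j-1})\delta_j\to\operatorname{tr}(\pi_{\beta^*}(G)\Sigma)$ in probability for every matrix function $G$ with entries in $C_0(X)$. Cutting off $J(x)$ outside a ball of radius $M$ changes the left side by $O(1/M)$ in $L^1$. It changes the right side by $O(1/M)$ too, because $\pi_{\beta^*}$ inherits the moment bounds on $x_n$. Hence $\Lambda/\Gamma\to\rho(\beta^*)$ in probability. For every $\epsilon>0$,
$$\mathsf P(E)\ge e^{-(\rho(\beta^*)+\epsilon)\Gamma}\,\mathsf Q\big(E,\ \Lambda\le(\rho(\beta^*)+\epsilon)\Gamma\big),$$
which proves the first claim.

If $\rho(\beta^*)=0$, continuity and full support give $J(x)\Sigma=0$ for all $x$. Then $J(x_{j-1})z_j=0$, so each quadratic term in (4.1) is $O_*(\eta_j^2)$. Thus $\mathsf E_{\mathsf Q}\Lambda\le C(1+N\eta^{3/2})$. The data processing inequality $\mathsf E_{\mathsf Q}\Lambda\ge\mathsf Q(E)\log(1/\mathsf P(E))-\log2$ finishes the proof. □

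**4.3. Attaining the Bound.** For use in Section 5, allow the model to depend on an index $\kappa$ in a compact metric space. Require $q$, $g$, their derivatives, $\pi_\beta$ and $\Sigma_\beta$ to be jointly continuous in $\kappa$ and their other arguments, with uniform bounds. The index is mostly suppressed. Put
$$D_i(x,\beta)=\big(P_{g(\beta)}-Q_{g(\beta),\beta}\big)\psi_i(x).$$
The following condition says that a finite vector measures the failure to be self-confirming.

**(G)** *There is a bounded map $h(\beta)\in\mathbb R^d$, which may depend on $\kappa$, with this property. As $(\kappa,\beta)$ converges to an SCE $(\kappa^*,\beta^*)$,*
$$D_i(x,\beta)=H_i(x)h(\beta)+o(|h(\beta)|)\quad\text{uniformly in }x,\text{ for each }i.$$
*The $H_i$ have entries in $C_0(X)$ and depend only on the limit. If $\pi_{\beta^*}(H_i)v=0$ for all $i$, then $v=0$.*

A single model whose SCE are nondegenerate satisfies (G). Take $h(\beta)=\beta-\beta^*$, with $\beta^*$ a nearest SCE, and $H_i=P_{a^*}(\psi_i\zeta')$. If $\pi_{\beta^*}(H_i)v=0$ for all $i$, then $v'\zeta\equiv0$, by density, continuity and full support. If there is no SCE, take $h$ to be a fixed unit vector.

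Consider a sequence along which $\Gamma\to\infty$, $r=(\Gamma/N)^{1/2}\to0$, and a tolerance $\gamma\to0$. Say that $\beta$ *fits* if $\theta_N(\beta)\le\gamma$.

**Proposition 4.3.** *Under (G), the following hold uniformly over policy rules and initial states.*

*(a) For each $L>0$ there is a $C$ with this property. Far enough along the sequence, for every $\kappa$, with $\mathsf P$-probability at least $1-e^{-L\Gamma}$, every $\beta$ that fits has $|h(\beta)|\le Cr$.*

*(b) Let nonrandom points $(\kappa,\beta^\circ)$ converge to an SCE $(\kappa^*,\beta^*)$, with $h(\beta^\circ)=O(r)$. For each $C$,*
$$\limsup\ \Gamma^{-1}\log\mathsf P(\text{some }\beta\text{ with }|\beta-\beta^\circ|\le Cr\text{ fits})\le-\rho(\beta^*).$$

*Proof.* Note that $Nr^2=\Gamma$. If $\beta$ fits, the term with $\chi_0$ bounds $\sum_j|w_j|^2$. Hence
$$\sum_j|\delta_j|^2=O(\Gamma),\qquad\sum_j|\delta_j|=O(Nr),\qquad\sum_j|\delta_j|^3=o(\Gamma). \tag{4.2}$$
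The true residuals $\tilde e_j^i=\psi_i(x_{j-1},x_j)-P_{a_j}\psi_i(x_{j-1})$ are bounded martingale differences under $\mathsf P$. Given $L$ and finitely many indices $i$, Azuma's inequality supplies $C_L$ such that
$$\Big|\sum_j\tilde e_j^i\Big|\le C_LNr\quad\text{for these }i, \tag{4.3}$$
except with probability at most $e^{-L\Gamma}$.

*Part (a).* I claim that there are $i_0$ and $c>0$ such that, for all $\kappa$, $\beta$ and probability measures $\mu$,
$$\sum_i2^{-i}|\mu(\chi_i)-\pi_\beta(\chi_i)|\le c\quad\Longrightarrow\quad\max_{i\le i_0}|\mu(D_i(\cdot,\beta))|\ge c|h(\beta)|. \tag{4.4}$$
Otherwise, take counterexamples $(\kappa_k,\beta_k,\mu_k)$ with $i_0=k$ and $c=1/k$. They have $h(\beta_k)\neq0$. Along a subsequence, $(\kappa_k,\beta_k)\to(\kappa,\beta)$ and $h(\beta_k)/|h(\beta_k)|\to v$. Also $\mu_k\to\pi_\beta$ on $C_0(X)$. Passing to the limit gives $\pi_\beta(D_i(\cdot,\beta))=0$ for all $i$. By density, continuity and full support, $\beta$ is an SCE. Dividing by $|h(\beta_k)|$ and using (G) now gives $\pi_\beta(H_i)v=0$ for all $i$. This contradicts $|v|=1$.

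Let $\mu$ be the empirical distribution of $x_0,\dots,x_{N-1}$. If $\beta$ fits, the premise of (4.4) holds once $\gamma\le c$. The kernels applied to $\psi_i$ are Lipschitz in $a$, so
$$N\mu(D_i(\cdot,\beta))=\sum_je_j^i-\sum_j\tilde e_j^i+O\Big(\sum_j|\delta_j|\Big).$$
On the event (4.3) for $i\le i_0$, the right side is $O(Nr)$. Part (a) follows from (4.4).

*Part (b).* Write $\Sigma=\Sigma_{\beta^*}$ and $a^\circ=g(\beta^\circ)$. Fix $L>\rho(\beta^*)$. Fix an $\mathbb R^m$-valued $\psi$ whose components are finite combinations of the $\psi_i$, and let $e_j,\tilde e_j$ be its residuals. Suppose (4.3) holds for the indices involved, and suppose some $\beta$ within $Cr$ of $\beta^\circ$ fits. The error terms below are uniform on this event.

By the definition of $\theta_N$ and uniform approximation, every $G\in C_0(X)$ satisfies
$$\sum_jG(x_{j-1})\delta_j=o(Nr),\qquad\sum_jG(x_{j-1})\delta_j\delta_j'=\Gamma\,\pi_{\beta^*}(G)\Sigma+o(\Gamma). \tag{4.5}$$
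Expand $e_j-\tilde e_j=(P_{a_j}-Q_{a_j,\beta})\psi(x_{j-1})$ around $(a^\circ,\beta^\circ)$, and use (G) for the constant term. This gives
$$e_j-\tilde e_j=P_{a^*}(\psi\ell')(x_{j-1})\,\delta_j+G_0(x_{j-1})\,b+o(1)(|\delta_j|+r)+O(|\delta_j|^2).$$
Here $G_0$ is a fixed matrix with entries in $C_0(X)$. The vector $b=(h(\beta^\circ),\,g(\beta)-a^\circ,\,\beta-\beta^\circ)$ is $O(r)$ and does not depend on $j$.

Multiply by $\delta_j'$ and sum. Since $\beta$ fits, $\sum_j\delta_j'e_j=o(\Gamma)$. By (4.2) and (4.5),
$$-\sum_j\delta_j'\tilde e_j=\Gamma\,\mathsf E_*[\psi'\Sigma\ell]+o(\Gamma). \tag{4.6}$$
Thus the model can fit only if the shocks happen to offset its error about policy.

The weights $\delta_j$ are not predictable, because $\beta$ depends on the whole sample. To deal with this, fix $\epsilon\in(0,1)$. The possible values of $g(\beta)$ lie within $O(r)$ of $a^\circ$, so they have a nonrandom $\epsilon r$-net of bounded size. For a point $\bar a$ of the net, put $d_j=a_j-\bar a$, and let $S=P_{a^*}(\psi\psi')$. The variables $d_j'\tilde e_j$ are bounded. Taylor's theorem therefore shows that, for a large constant $C'$, the exponential of
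$$M_t=\sum_{j\le t}\Big\{-d_j'\tilde e_j-\tfrac12d_j'S(x_{j-1})d_j-C'|d_j|^2\big(|d_j|+|a_j-a^*|\big)\Big\}$$
is a $\mathsf P$-supermartingale starting at one.

Take $\bar a$ within $\epsilon r$ of $g(\beta)$. Replacing $d_j$ by $\delta_j$ changes the first two sums by $O(\epsilon\Gamma)$, by (4.2) and (4.3). The third sum is $o(\Gamma)$, by (4.2) and $|a_j-a^*|\le|d_j|+o(1)$. Hence (4.5) and (4.6) give
$$M_N\ge\Gamma\Big(\mathsf E_*\big[\psi'\Sigma\ell-\tfrac12\psi'\Sigma\psi\big]-O(\epsilon)-o(1)\Big).$$
The expectation on the right equals
$$\rho(\beta^*)-\tfrac12\mathsf E_*[(\psi-\ell)'\Sigma(\psi-\ell)].$$
Apply Markov's inequality to $e^{M_N}$, sum over the net, and add the probability $e^{-L\Gamma}$ that (4.3) fails. Then let $\epsilon\to0$, and finally let $\psi\to\ell$ in $L^2$. □

**Theorem 4.4 (Survival).** *Suppose Assumptions 3.1 and 3.2 hold, $\eta=0$, and every SCE is nondegenerate. Then, uniformly in $x_0\in X_0$,*
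$$\lim_{n\to\infty}\frac{\log\mathsf P(\tau^*>n)}{\log n}=-\rho .$$
*If $\rho<\infty$, every level-$\alpha$ test $\tau$ has $\mathsf P(\tau>n)\ge n^{-\rho-o(1)}$. If $\rho=0$, every such test has $\mathsf P(\tau=\infty)\ge c>0$.*

*Proof.* The lower bounds follow from Proposition 4.2 with $E=\{\tau>n\}$.

If $\tau^*>N_k$, some $\beta$ fits at $N_k$ with $\gamma=\bar\theta\Gamma^{-1/4}$. By Proposition 4.3(a), except with probability $N_k^{-L}$, this $\beta$ is within $Cr$ of one of the finitely many SCE. If there is no SCE, no such $\beta$ exists for large $k$. Apply part (b) at each SCE, with $\beta^\circ=\beta^*$. Since $L$ is arbitrary and $N_{k+1}/N_k\to1$, the upper bound follows. □

**4.4. The Dominant Model.** Let $\tau_k$ be the length of spell $k$, and let $K(n)$ be the spell containing date $n$.

**Lemma 4.5.** *Let $b_k\ge0$ be determined by the history through spell $k$. Suppose that, conditional on earlier spells and for all $t\ge1$,*
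$$\mathsf P(\tau_k>t)\ge ct^{-u_1},\qquad\mathsf P(b_k>t)\le Ct^{-u_2},\qquad 0<u_1<\min(u_2,1).$$
*Then $\sum_{k\le K(n)}b_k=o(n)$ almost surely.*

*Proof.* After an infinite spell, set $\tau_k=\infty$ and $b_k=0$. Choose $u$ strictly between $u_1$ and $\min(u_2,1)$. The means $\mathsf Eb_k^u$ are bounded, so $\sum_kb_k^u/(k\log^2(k+1))<\infty$ almost surely. Therefore
$$\sum_{k\le K}b_k\le\Big(\sum_{k\le K}b_k^u\Big)^{1/u}=O\big((K\log^2K)^{1/u}\big).$$
On the other hand, $\mathsf P(\max_{k<K}\tau_k\le t)\le\exp\{-c(K-1)t^{-u_1}\}$. By Borel–Cantelli, eventually $\max_{k<K}\tau_k>(K/\log^2K)^{1/u_1}$. Since $n\ge\max_{k<K(n)}\tau_k$, the claim follows if $K(n)\to\infty$. It is immediate if $K(n)$ is bounded. □

**Theorem 4.6 (Dominance).** *Take a finite class of models, each satisfying the hypotheses of Theorem 4.4 and tested by (3.5). Let $\rho_{\min}$ be the smallest index. The following hold almost surely.*

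*(i) If $\rho_{\min}=0$, there are finitely many rejections, and the final model has index zero.*

*(ii) If $0<\rho_{\min}<1$, every spell ends, but the share of time spent with models of index $\rho_{\min}$ tends to one.*

*(iii) If $\rho_{\min}>1$, every model's share has a positive lower limit.*

*Proof.* By Theorem 4.4, a spell with a model of positive index ends almost surely. In case (i), each spell is infinite with conditional probability bounded away from zero.

In case (ii), let $b_k=\tau_k$ if the index of the $k$th model exceeds $\rho_{\min}$, and let $b_k=0$ otherwise. Theorem 4.4 supplies the hypotheses of Lemma 4.5, with $u_1<u_2$ both slightly above $\rho_{\min}$.

In case (iii), spell lengths have bounded conditional moments of some order above one. The martingale strong law gives $\sum_{k\le K}\tau_k=O(K)$, and each model is drawn in a positive fraction of spells. □

The proof uses only the conclusions of Theorem 4.4. Any other valid tests attaining the optimal exponents, uniformly in $x_0$, select the same models.

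For a constant gain, fix $\epsilon\in(0,\frac12)$. Let $\tau_\eta$ be the first $N\ge\eta^{-1-\epsilon}$ with $\min_\beta\theta_N(\beta)>\eta^{\epsilon/4}$.

**Theorem 4.7 (Constant gain).** *Suppose Assumptions 3.1 and 3.2 hold and every SCE is nondegenerate. Let $\eta\downarrow0$, and let $N=\lceil\eta^{-s}\rceil$ for any fixed $s\ge1+\epsilon$. Then*
$$\sup_\beta\mathsf Q_\beta(\tau_\eta\le N)\to0,\qquad\frac{\log\mathsf P(\tau_\eta>N)}{\eta N}\to-\frac\rho2 .$$
*No tests with false rejection probability at most $\alpha$ by date $N$ have a better exponent. If $\rho>0$, then $\mathsf E\tau_\eta=O(\eta^{-1-\epsilon})$.*

*If a finite class of such models contains one of index zero, then for small $\eta$ the upper limit of the share of models with positive index is almost surely at most $C\eta^{1/2-\epsilon}$.*

*Proof.* Uniformly over $n\ge\eta^{-1-\epsilon}$, we have $\Gamma_n\sim\eta n/2$, and Lemma 4.1 gives $\theta_n(\beta)=O_*(\eta^{\epsilon/2})$. A false rejection at any one date thus has probability smaller than every power of $\eta$. A union bound gives the first limit. Propositions 4.2 and 4.3 give the second limit and its optimality, as in Theorem 4.4.

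Proposition 4.3 applies along every sequence with $\eta\to0$ and $n\ge\eta^{-1-\epsilon}$. So if $\rho>0$ and $\eta$ is small, $\mathsf P(\tau_\eta>n)\le e^{-c\eta n}$ for all such $n$. This bounds the mean.

By Proposition 4.2, a model of index zero lasts $\eta^{-3/2}$ periods with probability bounded away from zero. If some spell is infinite, its model has index zero and the last claim is immediate. Otherwise apply the martingale strong law. For large $K$, the first $K$ spells devote at most $CK\eta^{-1-\epsilon}$ periods to models of positive index, while the first $K-1$ last at least $cK\eta^{-3/2}$ periods. □

**4.5. Discussion.** In Cho and Kasa's analysis the dominant model has the largest rate function, a relative entropy that measures how hard it is to trigger their test. Under efficient testing, the dominant model has the smallest relative entropy with respect to the truth. All models with an SCE fit equally well at their own equilibria. The tie is broken by how well they predict the effects of small policy changes.

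This links survival to welfare. Let $U(x,a,y)$ be the current payoff plus any continuation value. Assume $U$ and $\nabla_aU$ are continuous with polynomial growth. At an SCE, the true and perceived objectives are
$$W(a)=\pi_{\beta^*}\big(P_aU(\cdot,a,\cdot)\big),\qquad\widetilde W(a)=\pi_{\beta^*}\big(Q_{a,\beta^*}U(\cdot,a,\cdot)\big).$$

**Proposition 4.8.** *If $\nabla\widetilde W(a^*)=0$, and $\sigma_U^2$ is the variance of $U(x,a^*,y)$ at the SCE, then*
$$\nabla W(a^*)'\,\Sigma_{\beta^*}\nabla W(a^*)\le2\sigma_U^2\,\rho(\beta^*).$$

*Proof.* The two densities agree at $a^*$, so $\nabla W(a^*)-\nabla\widetilde W(a^*)=\mathsf E_*[(U-\mathsf E_*U)\ell]$. Apply the Cauchy–Schwarz inequality to each coordinate of $\Sigma_{\beta^*}^{1/2}\ell$. □

If $\Sigma_{\beta^*}$ is nonsingular, an SCE with $\rho(\beta^*)=0$ therefore satisfies the true first-order condition. But a model can also have index zero because $\Sigma_{\beta^*}=0$. A self-confirming theory whose advice never responds to data cannot be reliably rejected, however bad the advice.

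## 5. TWO APPLICATIONS

**5.1. Sargent's Phillips Curve.** In Sargent (1999), inflation is the target $a_n$ plus a control error, and only the error affects unemployment. Date the error as $v_{n-1}\sim N(0,\sigma_2^2)$, and take the state to be $(u_n,v_n)$. The economy and the Bank's model are
$$u_n=\bar u-\omega v_{n-1}+\varepsilon_n,\qquad u_n=\beta_0+\beta_1(a_n+v_{n-1})+\varepsilon_n,$$
with $\varepsilon_n\sim N(0,\sigma_1^2)$ and $\omega>0$. The Bank minimizes squared unemployment plus squared inflation, so $g(\beta)=-\beta_0\beta_1/(1+\beta_1^2)$ near $B$. Proposition 3.3 applies, with the norm $|u|+M|v|$ for large $M$.

The SCE conditions are $\beta_1=-\omega$ and $\beta_0/(1+\beta_1^2)=\bar u$. Take $B$ to contain the solution. It is unique and nondegenerate, and gives the Nash inflation rate $a^*=\omega\bar u$. Formula (3.4) gives $J=\omega^2/\sigma_1^2$.

To find $\Sigma$, use the coordinates $\bar\beta=\beta_0+\beta_1a^*$ and $\beta_1$. Their estimates are asymptotically independent, with variances $\sigma_1^2$ and $\sigma_1^2/\sigma_2^2$. The Bank's first-order condition gives $(1+\omega^2)\,da=\omega\,d\bar\beta-\bar u\,d\beta_1$. Hence
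$$\rho=\frac{\omega^2\,(\omega^2+\bar u^2/\sigma_2^2)}{2(1+\omega^2)^2}.$$
For $\bar u=5$, $\omega=1$ and $\sigma_2=0.3$, this is about $35$.

The natural rate model $u_n=\beta_0+\beta_1v_{n-1}+\varepsilon_n$, with $g\equiv0$, has index zero. By Theorem 4.6, a Bank that entertains both models adopts zero inflation permanently after finitely many rejections. It needs neither a constant gain nor the escapes of Cho, Williams and Sargent (2002).

**5.2. Optimal Policy Without a Correct Model.** That example put the true model in the class. Now let the economy be
$$x_n=\Phi(x_{n-1})f(a_n)+\varepsilon_n,\qquad\varepsilon_n\sim N(0,\Omega). \tag{5.1}$$
The positive definite matrix $\Omega$ and the affine map $\Phi$ are known, and $\Phi(\cdot)v\not\equiv0$ for $v\neq0$. The map $f$ from policy to reduced-form coefficients is an unknown $C^3$ function. It summarizes the private sector's response.

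Welfare is a known $C^2$ function $V(a,\varphi)$ of policy and the reduced form. Put
$$W(a)=V(a,f(a)),\qquad\mathcal C=\{a\in A:\nabla W(a)=0\}.$$
A Ramsey policy maximizes $W$ on $A$.

Model $\kappa$ replaces $f(a)$ by $\beta+\kappa a$. The slope $\kappa$ is calibrated, and $\beta$ is estimated by (3.3) with $\eta=0$. At the start of each spell, $\kappa$ is drawn uniformly from a compact set $\mathcal K$ of $d\times m$ matrices with nonempty interior.

**Assumption 5.1.**

*(i) Stability. The maps $x\mapsto\Phi(x)(\beta+\kappa a)$, for $(\kappa,a,\beta)\in\mathcal K\times A\times B$, are contractions in a common norm.*

*(ii) Responsiveness. Near $\mathcal K\times B$, the policy $g^\kappa(\beta)$ is $C^2$ in $(\kappa,\beta)$ and maximizes $V(a,\beta+\kappa a)$, with zero gradient and nonsingular Hessian. The matrix $D_\beta g^\kappa$ has rank $m$.*

*(iii) Richness. For some interior point $(\kappa^R,\beta^R)$ of $\mathcal K\times B$, the map $a\mapsto\beta^R+\kappa^Ra$ is tangent to $f$ at $g^{\kappa^R}(\beta^R)$.*

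Only (iii) involves $f$. It holds if perceived welfare is strictly concave in $a$, a Ramsey policy is interior, and the tangent to $f$ there lies in the interior of the class.

**Theorem 5.2 (Optimal policy).** *In the economy (5.1), under Assumption 5.1, let each model be tested by (3.5) with a common threshold giving level $\alpha$. Then almost surely, for every $\epsilon>0$,*
$$\frac1n\#\{j\le n:\operatorname{dist}(a_j,\mathcal C)>\epsilon\}\to0 .$$
*If a Ramsey policy is the only point of $\mathcal C$, then $n^{-1}\sum_{j\le n}W(a_j)\to\max_AW$ almost surely.*

*Proof.* The bounds in the proof of Proposition 3.3 are uniform in $\kappa$, so a common threshold exists. Write $a=g^\kappa(\beta)$ and define
$$h(\kappa,\beta)=f(a)-\beta-\kappa a .$$
The SCE are the zeros of $h$. Condition (G) holds with this $h$, where $H_i(x)$ is the conditional mean of $\psi_i\,\varepsilon'\Omega^{-1}\Phi(x)$. At an SCE,
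$$\rho(\kappa,\beta)=\tfrac12\operatorname{tr}\big[(Df(a)-\kappa)'\,\mathcal I\,(Df(a)-\kappa)\,\Sigma\big]. \tag{5.2}$$
This is continuous. Both $\mathcal I$ and $\Sigma$ are positive definite, so it vanishes only if $Df(a)=\kappa$. In that case the perceived first-order condition
$$V_a+\kappa'V_\varphi=0 \tag{5.3}$$
says that $a\in\mathcal C$.

*Step 1: Spell lengths have tails heavier than any power.* At $(\kappa^R,\beta^R)$ we have $h=0$ and $D_\beta h=-I$. By the implicit function theorem, every nearby $\kappa$ has an SCE, and (5.2) tends to zero there as $\kappa\to\kappa^R$.

Given $u_1>0$, a set of $\kappa$ of positive measure therefore has an SCE with $\rho<u_1$. For these $\kappa$, Proposition 4.2 gives $t^{u_1}\mathsf P(\tau^*>t\mid\kappa)\to\infty$ along any sequence of initial states. By Fatou's lemma, $\mathsf P(\tau_k>t)\ge ct^{-u_1}$ for all $t\ge1$, conditional on earlier spells.

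*Step 2: There are few approximate equilibria with bad policies.* Fix $\epsilon>0$. Call $(\kappa,\beta)\in\mathcal K\times B$ *bad* if $\operatorname{dist}(g^\kappa(\beta),\mathcal C)\ge\epsilon/2$. Let $\mathcal Z$ be the compact set of bad SCE.

On $\mathcal Z$ we have $V_\varphi\neq0$, since otherwise (5.3) would give $\nabla W=0$. So for any $v\in\mathbb R^d$ there is a matrix $\dot\kappa$ with
$$\dot\kappa'V_\varphi=-(V_{a\varphi}+\kappa'V_{\varphi\varphi})v .$$
Put $\dot\beta=v-\dot\kappa a$, and differentiate (5.3) in the direction $(\dot\kappa,\dot\beta)$. The Hessian is nonsingular, so the derivative of $a$ is zero. The derivative of $h$ is then $-v$.

Thus $h$ is a submersion on a compact neighborhood $\mathcal U$ of $\mathcal Z$. Using $h$ as part of a coordinate system on finitely many charts gives
$$\operatorname{vol}\{(\kappa,\beta)\in\mathcal U:|h|\le t\}\le Ct^d. \tag{5.4}$$

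*Step 3: Bad policies survive with polynomially small probability.* By (5.2), there is $u>0$ such that $\rho>u$ on $\mathcal Z$. Consider a review date $N$, with $r=(\Gamma_N/N)^{1/2}$. By Proposition 4.3(a), except with probability $N^{-u}$, every $\beta$ that fits has $|h|\le Cr$.

Partition $\mathbb R^d$ into cubes of side $r$. Call a cube *active* for $\kappa$ if it contains a bad point $\beta^\circ$ with $|h(\kappa,\beta^\circ)|\le Cr$. For large $N$, compactness puts every active cube in the $\kappa$-section of $\mathcal U$, and $|h|=O(r)$ throughout it. By (5.4), the number of active cubes, averaged over $\kappa$, is bounded.

For large $N$, uniformly over $\kappa$, initial states and active cubes, the probability that some point of the cube fits is at most $N^{-u}$. Otherwise a subsequence of the points $(\kappa,\beta^\circ)$ would converge to a point of $\mathcal Z$ and contradict Proposition 4.3(b). Summing over cubes and averaging over $\kappa$,
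$$\mathsf P(\text{some bad point fits at }N)\le CN^{-u}.$$
Let $N^\dagger$ be the last review date of the spell at which a bad point fits, or zero if there is none. Since $\sum_kN_k^{-u/2}<\infty$, we obtain $\mathsf P(N^\dagger>t)\le Ct^{-u/2}$.

*Step 4: Counting dates.* Call a date *distant* if $\operatorname{dist}(a_j,\mathcal C)>\epsilon$. Consider the first $t$ periods of a spell, with $t>N_1$, and let $N$ be the last review date before $t$. The model passed that review, and $N/t\to1$ as $t\to\infty$.

If $N>N^\dagger$, the $\beta$ that fit at $N$ was not bad. Each distant date up to $N$ then has $|\delta_j|>\epsilon/2$. By (4.2), at most $C\log N+(t-N)=o(t)$ of the $t$ dates are distant. If $N\le N^\dagger$, then $t\le CN^\dagger$.

In either case, for each $\epsilon'>0$, at most $\epsilon't+C_{\epsilon'}(1+N^\dagger)$ of the $t$ dates are distant. Enlarging the constant covers $t\le N_1$. Sum over spells, and apply Lemma 4.5 with $b_k$ equal to $1+N^\dagger$ for spell $k$. Steps 1 and 3 supply its hypotheses. The upper frequency of distant dates is at most $\epsilon'$, which is arbitrary. Taking rational $\epsilon$ proves the first claim. The second follows because $W$ is continuous on the compact set $A$. □

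For example, take $\Phi=I$ and $V=-|\varphi|^2-|a|^2$. Then $g^\kappa(\beta)=-(I+\kappa'\kappa)^{-1}\kappa'\beta$. Conditions (i) and (ii) hold if $A$ is large enough and every $\kappa\in\mathcal K$ has full column rank. With one instrument and linear $f$, this is a version of the inflation problem of Kaji, Kandori and Yamamoto (2026), where a myopic Bayesian generically ends with the wrong slope.

Responsiveness cannot be dropped. In the scalar problem $V=\varphi-a^2/2$, policy equals $\kappa$ whatever the data. Every calibration whose SCE lies in $B$ then survives forever with probability at least $1-\alpha$.

## 6. CONCLUDING REMARKS

The movements in policy caused by estimation give a selection criterion for self-confirming equilibria. The criterion is the same for all efficient tests, can be computed from two matrices, and controls the error in the true first-order condition. With a rich class of responsive models, it leads a policymaker who never compares the payoffs of different models to the critical points of true welfare.

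The results have limits. They are asymptotic, and the test was designed for its exponent rather than for small samples. Theorem 5.2 does not distinguish a global optimum from other critical points. Assumption 3.2 excludes models whose recommendations depend on coefficients that cannot be identified under a fixed policy. Finally, the null hypothesis has constant coefficients. A policymaker who allows for exogenous drift may attribute the effects of her own actions to it, and her survival rates remain to be found.

## APPENDIX

I repeatedly use the following consequence of the Burkholder and Minkowski inequalities: martingale differences of size $O_*(b_j)$ have a sum of size $O_*((\sum_jb_j^2)^{1/2})$. By Hölder's inequality, $O_*$ bounds can be multiplied.

**Proof of Lemma 4.1.** We have $z_j,\delta_j=O_*(\eta_j^{1/2})$. By (3.1), $\max(1,\eta N/2)\le\Gamma\le N$, and
$$\frac{\sum_j\eta_j^{3/4}}{\sqrt{N\Gamma}}+\frac{\sum_j\eta_j^{5/4}}{\Gamma}\le C(\Gamma^{-1/2}+\eta^{1/4}). \tag{A.1}$$
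This bounds the cubic term in $\theta_N$. The sums $\sum_jw_je_j^i$ are martingales of size $O_*(1)$, uniformly in $i$. Assumption 3.2(b) bounds the upper left entry of the moment matrix. In its other entries, (A.1) allows $\delta_j$ to be replaced by $z_j$.

Next we replace $\chi_i(x_{j-1})$ by its mean. Let $Y_j$ be the difference. Split time into consecutive blocks, the block starting at $t$ having length $\lceil\eta_t^{-1/2}\rceil$. Within a block, $\eta_j$ is comparable to $\eta_t$. The recursion $z_j=(1-\eta_j)z_{j-1}+\eta_j\xi_j$ gives $z_j-z_t=O_*(\eta_t^{3/4})$. By Assumption 3.2(b), the sum of $Y_j$ over a complete or partial block is $O_*(\eta_t^{-1/4})$. Freezing $z_j$ at the start of each block therefore yields
$$\sum_jY_jz_j=O_*\Big(\sum_j\eta_j^{3/4}\Big),\qquad\sum_jY_jz_jz_j'=O_*\Big(\sum_j\eta_j^{5/4}\Big).$$
Both are covered by (A.1).

It remains to treat $\sum_jz_j$ and $\sum_jz_jz_j'$. In the first sum, the coefficient of $\xi_i$ is $\sum_{j=i}^N\eta_j\lambda^{j-i}\le2+\log(N/i)$. Hence the sum is $O_*(\sqrt N)$, as required.

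For the second, put $T_i=z_i/\eta_i$ and $T_0=0$, so that $T_i=\lambda T_{i-1}+\xi_i$. The matrices $\Delta_i=\lambda(T_{i-1}\xi_i'+\xi_iT_{i-1}')$ are martingale differences of size $O_*(\eta_i^{-1/2})$. Expanding $T_jT_j'$ gives
$$\sum_jz_jz_j'=\sum_ib_i(\xi_i\xi_i'+\Delta_i),\qquad b_i=\sum_{j=i}^N\eta_j^2\lambda^{2(j-i)}\le6\eta_i,\qquad\sum_ib_i=\Gamma .$$
By Assumption 3.2(b), this equals $\Gamma\Sigma_\beta+O_*(\Gamma^{1/2}+\sum_i\eta_i^{3/2})$. Dividing by $\Gamma$ completes the proof. □

**Proof of Proposition 3.3.** Contraction gives $x_n=O_*(1)$. Put $\mathcal I_j=\Phi_j'\Omega^{-1}\Phi_j$ and $R_n=\eta_n(I+\sum_{j\le n}\lambda^{n-j}\mathcal I_j)$. Then
$$\hat\beta_n-\beta=R_n^{-1}\eta_n\Big(\sum_{j\le n}\lambda^{n-j}\Phi_j'\Omega^{-1}\varepsilon_j-\beta\Big). \tag{A.2}$$

*Step 1: $R_n^{-1}=O_*(1)$.* The last $l=\lfloor1/\eta_n\rfloor$ dates have $\lambda^{n-j}\ge\frac14$. By contraction, the sum of $|x_{j-2}|$ over these dates, omitting $j=1$, is at most $Cl$, except with probability $O(l^{-s})$ for every $s$. For large $l$, at least half of them then have $|x_{j-2}|\le3C$.

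Given the history through $j-2$, the policy $a_j$ is known, and $x_{j-1}$ is Gaussian with covariance $\Omega$. By the identification condition and compactness, the conditional mean of $\mathcal I_j$ is at least $cI$ when $|x_{j-2}|\le3C$. The deviations of the $\mathcal I_j$ from their conditional means sum to $O_*(\sqrt l)$. Hence $R_n\ge c'I$, except with probability $O(l^{-s})$. Since always $R_n\ge\eta_nI$, the claim follows.

By (A.2), $\hat\beta_n-\beta=O_*(\eta_n^{1/2})$. The function $g$ is bounded and is $C^2$ near $B$, so
$$|g(b)-g(\beta)-Dg(\beta)(b-\beta)|\le C|b-\beta|^2\quad\text{for all }b. \tag{A.3}$$
Thus $\delta_n=O_*(\eta_n^{1/2})$.

*Step 2: Averages.* Let $\bar x_n$ be the stationary autoregression with fixed policy $g(\beta)$, driven by the same shocks and an independent past. For some $\varrho<1$, in the common norm,
$$|x_n-\bar x_n|\le\varrho|x_{n-1}-\bar x_{n-1}|+C(1+|\bar x_{n-1}|)|\delta_n| .$$
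So $x_n-\bar x_n=O_*(\eta_n^{1/2})$.

Let $F_j=F(\bar x_{j-1},\varepsilon_j)$, where $F$ has a local Lipschitz constant of polynomial growth. Following Wu (2005), write $F_j-\mathsf EF_j$ as the sum over $k\ge0$ of
$$\mathsf E[F_j\mid\varepsilon_i,\ i\le j-k]-\mathsf E[F_j\mid\varepsilon_i,\ i<j-k].$$
For fixed $k$, these are martingale differences in $j$, of size $O_*(\varrho^k)$. Hence $\sum_jb_j(F_j-\mathsf EF_j)=O_*((\sum_jb_j^2)^{1/2})$.

Put $\xi_j=Dg(\beta)\mathcal I^{-1}\Phi_j'\Omega^{-1}\varepsilon_j$, which lies in the range of $\Sigma_\beta$. Each of $\chi(x_{j-1})$, $\xi_j\xi_j'$ and $\mathcal I_j$ differs from its stationary counterpart by $O_*(\eta_j^{1/2})$. This proves Assumption 3.2(b), and the same bound for $Y_j=\mathcal I_j-\mathcal I$.

*Step 3: Linearization.* Use the weights $b_j=\eta_n\lambda^{n-j}$. They increase in $j$ and sum to one, so (3.1) gives $\sum_jb_j\eta_j^{1/2}\le C\eta_n^{1/2}$. Therefore $R_n=\mathcal I+O_*(\eta_n^{1/2})$. By Step 1, $R_n^{-1}=\mathcal I^{-1}+O_*(\eta_n^{1/2})$. Now (A.2) and (A.3) give $g(\hat\beta_n)-g(\beta)=z_n+O_*(\eta_n)$. Since $z_n-z_{n-2}=O_*(\eta_n)$, Assumption 3.2(a) follows.

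Finally, $\pi_\beta$ is a nondegenerate Gaussian law that is continuous in $\beta$. Hence $\mathcal I$ is positive definite and $\Sigma_\beta$ is continuous. □

## REFERENCES

Ba, C. (2021): "Robust Misspecified Models and Paradigm Shifts," arXiv:2106.12727.

Bray, M. M., and N. E. Savin (1986): "Rational Expectations Equilibria, Learning, and Model Specification," *Econometrica*, 54, 1129–1160.

Cho, I.-K., and K. Kasa (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82. The description above follows the working paper version.

Cho, I.-K., N. Williams, and T. J. Sargent (2002): "Escaping Nash Inflation," *Review of Economic Studies*, 69, 1–40.

Christopeit, N., and M. Massmann (2018): "Estimating Structural Parameters in Regression Models with Adaptive Learning," *Econometric Theory*, 34, 68–111.

Engle, R. F., and D. F. Hendry (1993): "Testing Superexogeneity and Invariance in Regression Models," *Journal of Econometrics*, 56, 119–139.

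Hoeffding, W. (1965): "Asymptotically Optimal Tests for Multinomial Distributions," *Annals of Mathematical Statistics*, 36, 369–401.

Jin, D. J. (2026): "Singular Equilibrium and Selection of Narratives," arXiv:2610.11615.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026.

Lai, T. L., and H. Robbins (1981): "Consistency and Asymptotic Efficiency of Slope Estimates in Stochastic Approximation Schemes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 329–360.

Liu, Z. (2026): "Control and Identification in Least-Squares Self-Tuning Regulation with Unknown Input Gain," arXiv:2609.11831.

Lucas, R. E. (1976): "Econometric Policy Evaluation: A Critique," *Carnegie-Rochester Conference Series on Public Policy*, 1, 19–46.

Sargent, T. J. (1999): *The Conquest of American Inflation*. Princeton University Press.

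Sims, C. A. (1982): "Policy Analysis with Econometric Models," *Brookings Papers on Economic Activity*, 1982:1, 107–164.

Wu, W. B. (2005): "Nonlinear System Theory: Another Look at Dependence," *Proceedings of the National Academy of Sciences*, 102, 14150–14154.
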